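# THE EXACT STEP-SIZE RANGE OF A PROJECTION ALGORITHM WITH CONSTANT UNDER-RELAXATION FOR THE SPLIT VARIATIONAL INEQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the viscosity projection algorithm of Thang and Loan for consistent split variational inequalities with inverse strongly monotone operators in Hilbert spaces. For constant relaxation parameters in $(0,1]$, we determine all step sizes, endpoints included, for which it converges strongly on every such problem. The same condition characterizes weak convergence without viscosity. The range goes beyond the theory of averaged mappings, since one of the two projection steps may increase the distance to a solution. When the first variational inequality is absent and the linear operator is surjective, we also find the sharp threshold in terms of its extreme singular values.

**Keywords:** split variational inequality problem, metric projection, viscosity approximation, step size, Lyapunov function.

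## 1 INTRODUCTION

Let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $F:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Write $S_{(A,C)}$ for the set of $x\in C$ with $\langle Ax,x'-x\rangle\ge0$ for all $x'\in C$. The split variational inequality problem of Censor, Gibali and Reich [1] is to

$$\text{find } u^*\in\Omega:=S_{(A,C)}\cap F^{-1}\big(S_{(B,Q)}\big).\tag{SVIP}$$

For $A$ and $B$ inverse strongly monotone with constants $\eta_A$ and $\eta_B$, Thang and Loan [2] solve it by a viscosity method in the sense of [3], recalled in Section 3. Its two projection steps share a step size $\lambda$ and have relaxation parameters $\rho=1-\beta$ and $g=\gamma\|F\|^2$. They prove strong convergence for $\lambda\le2\min\{\eta_A,\eta_B\}$. In their Table 4.1, the iteration count is still falling as $\lambda$ approaches this bound. We ask: given $\beta$ and $\gamma$, how large may $\lambda$ be?

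The best general answer known to us comes from the forward–backward results of Giselsson [4] and Bartz, Dao and Phan [5]. They make both steps averaged when

$$\lambda<\min\{2\eta_A(2-\rho),\ 2\eta_B(2-g)\}.\tag{1.1}$$

The composition rule [5, Proposition 2.5] gives an averaged map only if both factors are averaged. For a single minimization problem, Salzo [6] obtained the weaker condition $\rho\lambda<2\eta_A$ from descent of the objective, which is not available here.

For constant $\rho,g\in(0,1]$, we prove that the algorithm converges on every consistent problem if and only if

$$\lambda<\min\Big\{\frac{2\eta_A}{\rho},\frac{2\eta_B}{g}\Big\}\quad\text{and}\quad\lambda\le\min\Big\{4\eta_B,\ \frac{4(\rho+g-\rho g)}{g/\eta_A+\rho/\eta_B}\Big\}.\tag{1.2}$$

Thus suitable relaxations make every $\lambda<4\eta_B$ admissible, however small $\eta_A$ is. Theorem 3.2 relates the barrier $4\eta_B$ to the conditioning of $F$.

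The gain is not available for the split monotone inclusions of Moudafi [7] (Example 4.1). A similar gap between subdifferentials and monotone operators was found for Douglas–Rachford splitting in [8]. Our Lyapunov function borrows ideas from Fukushima's gap function [9] and Zames–Falb multipliers [10].

## 2 PRELIMINARIES

An operator $M$ is *$\eta$-inverse strongly monotone* ($\eta$-ism) if $\langle Mx-Mx',x-x'\rangle\ge\eta\|Mx-Mx'\|^2$ for all $x,x'$. The constants implied by $\lesssim$ and $O(\cdot)$ depend only on the fixed data, never on the variable points or the iteration index.

**Lemma 2.1** (see [11]). *Let $s_k\ge0$ and $s_{k+1}\le(1-b_k)s_k+b_kc_k$, where $b_k\in(0,1)$, $\sum b_k=\infty$ and $\limsup c_k\le0$. Then $s_k\to0$.*

**Lemma 2.2** (Opial, see [12]). *Suppose that $\|x^k-p\|$ converges for each $p$ in a nonempty set $\Omega$, and all weak cluster points of $\{x^k\}$ lie in $\Omega$. Then $\{x^k\}$ converges weakly to a point of $\Omega$.*

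**Definition 2.1.** Let $t,r>0$. Let $K:\mathcal H\to\mathcal G$ be a linear map of Hilbert spaces with $\|K\|\le1$, let $D\subseteq\mathcal G$ be nonempty, closed and convex, and let $M:\mathcal G\to\mathcal G$ be $\frac1{2r}$-ism. A *projection step of type $(t,r)$* is the map

$$Lz=z+tK^*d,\qquad\text{where }\ \xi=Kz,\quad y=P_D(\xi-M\xi),\quad d=y-\xi.$$

We call $z$ a *solution* if its residual $d$ vanishes, that is, if $Kz\in S_{(M,D)}$. We put

$$a=\frac1{rt}-1,\qquad c=\frac{(r-1)^2}{rt},\qquad b_L=a-c=\frac{2-r}{t}-1.$$

For every $r$,

$$z^k\rightharpoonup z\ \text{ and }\ d(z^k)\to0\quad\Longrightarrow\quad z\text{ is a solution}.\tag{2.1}$$

Indeed, let $N_D$ be the normal cone operator. Then $y^k\rightharpoonup Kz$, and $My^k-M\xi^k-d^k\in(M+N_D)y^k$ tends to $0$. The operator $M+N_D$ is maximally monotone, so its graph is sequentially weak–strong closed [12].

For the rest of this section, assume that $0$ is a solution. Define the following functions of $z$:

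$$n=\xi-M\xi-y+M0,\qquad \ell=n-(r-1)d,\qquad f=\langle M0,y\rangle,$$

$$E=\|d\|^2+2r\langle d,\xi\rangle,\qquad Z=\|n\|^2-2(r-1)\langle n,d\rangle,$$

$$J=t^2\big(\|d\|^2-\|K^*d\|^2\big)\ge0,\qquad\sigma_0=(r-1)^2\|d\|^2-E.$$

The vectors $\xi,y,d,n,\ell$ are Lipschitz in $z$ and vanish at $0$. Given a second point $z'$, the symbol $\Delta$ means the value at $z'$ minus the value at $z$. We write $E_\Delta,Z_\Delta$ for the quadratic forms $E,Z$ evaluated at $\Delta\xi,\Delta d,\Delta n$.

**Lemma 2.3.** *For all $z,z'$,*

$$\langle n,\Delta y\rangle\le\Delta f,\qquad\langle\Delta n,\Delta y\rangle\ge0,\qquad0\le f\le\langle n,y\rangle,\tag{2.2}$$

$$E+Z+2r\langle n,y\rangle\le0,\quad\text{equivalently}\quad\sigma_0\ge\|\ell\|^2+2r\langle n,y\rangle,\tag{2.3}$$

$$\|Lz\|^2-\|z\|^2=\tfrac trE-at^2\|d\|^2-J=-b_Lt^2\|d\|^2-\tfrac tr\sigma_0-J.\tag{2.4}$$

*Relations (2.3) and (2.4) remain true when every vector is replaced by its difference. Moreover:*

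*(i) if $b_L\ge0$, then $L$ is nonexpansive and $\|Lz\|^2\le\|z\|^2-b_L\|Lz-z\|^2$;*

*(ii) if $r>1$, then $\|d\|^2\lesssim\|z\|\sqrt{\sigma_0}$.*

*Proof.* The first inequality of (2.2) is the projection inequality $\langle\xi-M\xi-y,y'-y\rangle\le0$. Exchanging the points gives $\Delta f\le\langle n',\Delta y\rangle$, hence the second. Taking $z'=0$ in these two bounds on $\Delta f$ gives the third.

Since $M\xi-M0=-(d+n)$, the assumption on $M$ reads

$$\|\Delta d+\Delta n\|^2+2r\langle\Delta d+\Delta n,\Delta\xi\rangle\le0.$$

Using $\xi=y-d$, this becomes $E_\Delta+Z_\Delta+2r\langle\Delta n,\Delta y\rangle\le0$, and $z'=0$ gives (2.3). All three expressions in (2.4) equal $2t\langle d,\xi\rangle+t^2\|K^*d\|^2$, and likewise for differences. Assertion (i) follows.

For (ii), we have $r^2\|d\|^2=\sigma_0+2r\langle d,y\rangle$. By (2.3),

$$(r-1)\langle d,y\rangle=\langle n,y\rangle-\langle\ell,y\rangle\le\frac{\sigma_0}{2r}+\sqrt{\sigma_0}\,\|y\|.$$

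Finally, $\|y\|+\sqrt{\sigma_0}\lesssim\|z\|$. ∎

The next lemma uses the first inequality of (2.2), which has no counterpart for general resolvents.

**Lemma 2.4.** *Let $h\ge r>1$. Put*

$$m=h\Delta\xi-d,\qquad Y=Z+2(r-1)f,\qquad\sigma_1=\|n+h\Delta n+(r-1)m\|^2.$$

*Then $Y\le-E$ and*

$$E+h(h-1)E_\Delta\le h\Delta Y+(r-1)^2\|m\|^2-\sigma_1.\tag{2.5}$$

*Proof.* The first claim follows from (2.2) and (2.3). Let $\hat Z$ be the form $Z$ evaluated at $\hat n=n+h\Delta n$ and $\hat d=d+h\Delta d=h\Delta y-m$. As for any quadratic form,

$$\hat Z=Z+h\Delta Z+h(h-1)Z_\Delta.$$

Hence both versions of (2.3) give

$$E+h(h-1)E_\Delta\le h\Delta Z-\hat Z-2rh(h-1)\langle\Delta n,\Delta y\rangle.$$

Completing the square and using (2.2),

$$\begin{aligned}-\hat Z&=(r-1)^2\|m\|^2-\sigma_1+2(r-1)h\langle\hat n,\Delta y\rangle\\&\le(r-1)^2\|m\|^2-\sigma_1+2(r-1)h\Delta f+2(r-1)h^2\langle\Delta n,\Delta y\rangle.\end{aligned}$$

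The total coefficient of $\langle\Delta n,\Delta y\rangle\ge0$ is $2h(r-h)\le0$, so this term can be dropped. ∎

We now follow $L$ by a second map and construct a Lyapunov function for the composition.

**Lemma 2.5.** *Let $r>1$ and $rt<1$, and let $R:\mathcal H\to\mathcal H$ be nonexpansive with $R0=0$. Put*

$$z^+=RLz,\qquad s=z^+-Lz,\qquad\omega=\|d\|+\|n\|+\|s\|,$$

*and take differences with $z'=z^+$. Suppose that there are $h\ge r$, $\theta\in(0,1)$ and $b>0$ such that, for all $z$,*

$$\sigma_2:=at^2\|d\|^2+J+b\|s\|^2-ct^2\big(\theta\|d\|^2+(1-\theta)\|m\|^2\big)\ge0.\tag{2.6}$$

*Then there are real functions $U$ and $\Psi\ge0$ on $\mathcal H$ such that*

$$\|z\|^2\lesssim\|z\|^2+U(z),\qquad|U(z)|\lesssim\|z\|\omega,\qquad\omega^2\lesssim\|z\|\sqrt{\Psi(z)},\tag{2.7}$$

*and, for all $z,\varepsilon\in\mathcal H$,*

$$\|Lz\|^2-b\|s\|^2+U(z^++\varepsilon)\le\|z\|^2+U(z)-\Psi(z)+O\big(\|\varepsilon\|\omega+\|\varepsilon\|^2\big).\tag{2.8}$$

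*Proof.* For a small $\delta>0$, define

$$U_0=h(h-1)\|z^+-z\|^2-\tfrac{th}rY,\qquad U=(1-\theta)U_0-\delta\|\ell\|^2.$$

*Descent.* By (2.4) and the definition of $\sigma_2$,

$$\|Lz\|^2-b\|s\|^2-\|z\|^2=-\sigma_2-\theta\tfrac tr\sigma_0+(1-\theta)\tfrac tr\big(E-(r-1)^2\|m\|^2\big).$$

The difference version of (2.4) and the nonexpansiveness of $R$ give

$$\tfrac trE_\Delta\ge\|z^{++}-z^+\|^2-\|z^+-z\|^2+at^2\|\Delta d\|^2.$$

Therefore, by (2.5),

$$\tfrac tr\big(E-(r-1)^2\|m\|^2\big)\le-\Delta U_0-\tfrac tr\sigma_1-h(h-1)at^2\|\Delta d\|^2.$$

Here $a>0$. Take $\delta\le\theta t/(2r)$ and recall that $\|\ell\|^2\le\sigma_0$. We obtain (2.8) for $\varepsilon=0$, with $\Psi$ a small positive multiple of

$$\sigma_0+\sigma_1+\sigma_2+\|\Delta d\|^2+\|\ell(z^+)\|^2.$$

*Coercivity.* We have $-\frac trY\ge\frac trE\ge\|Lz\|^2-\|z\|^2\ge\|z^+\|^2-\|z\|^2$. Thus

$$\|z\|^2+U_0\ge\|z\|^2+h\big(\|z^+\|^2-\|z\|^2\big)+h(h-1)\|z^+-z\|^2=\|z+h(z^+-z)\|^2.$$

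Consequently $\|z\|^2+U\ge\theta\|z\|^2-\delta\|\ell\|^2\ge\frac\theta2\|z\|^2$ for small $\delta$.

*Residuals.* From $n=\ell+(r-1)d$ at $z$ and $z^+$, we get $\|n\|+\|n(z^+)\|\lesssim\|d\|+\sqrt\Psi$. The definition of $\sigma_1$ gives the same bound for $\|m\|$, and that of $\sigma_2$ then gives it for $\|s\|$. So $\omega^2\lesssim\|d\|^2+\Psi$. Lemma 2.3(ii) and $\Psi\lesssim\|z\|^2$ yield the last estimate of (2.7).

*Perturbation.* The function $U$ is a quadratic form in $z^+-z$, $d$ and $n$, minus a positive multiple of $f$. These three vectors are Lipschitz in $z$ and of size $O(\omega)$, and $\omega\lesssim\|z\|$. By (2.2), it follows that $|U|\lesssim\|z\|\omega$ and

$$U(z+\varepsilon)-U(z)\lesssim\|\varepsilon\|\omega(z)+\|\varepsilon\|^2.$$

Apply the last bound at $z^+$. Since $\omega$ is Lipschitz, $\omega(z^+)\lesssim\omega(z)$, and (2.8) follows. ∎

## 3 MAIN RESULTS

**Assumption 3.1.**

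(A1) $A:\mathcal H_1\to\mathcal H_1$ is $\eta_A$-ism and $B:\mathcal H_2\to\mathcal H_2$ is $\eta_B$-ism.

(A2) $F\ne0$ and $\Omega\ne\emptyset$.

(A3) $T:\mathcal H_1\to\mathcal H_1$ is Lipschitz with constant $\tau<1$.

The set $\Omega$ is closed and convex, so there is a unique point $u^*=P_\Omega Tu^*$. The viscosity weights will either vanish identically or satisfy

$$\alpha_k\in(0,1),\qquad\alpha_k\to0,\qquad\textstyle\sum_k\alpha_k=\infty.\tag{$\alpha$}$$

**Algorithm 3.1** ([2], with $\beta_k\equiv\beta$). Choose $x^0\in\mathcal H_1$ and repeat, for $k\ge0$:

**Step 1.** $u^k=\beta x^k+(1-\beta)P_C(x^k-\lambda Ax^k)$.

**Step 2.** $v^k=P_Q(Fu^k-\lambda BFu^k)$.

**Step 3.** $w^k=u^k+\gamma F^*(v^k-Fu^k)$.

**Step 4.** $x^{k+1}=\alpha_kTx^k+(1-\alpha_k)w^k$.

**Theorem 3.1.** *Fix $\eta_A,\eta_B,\lambda>0$ and $\rho,g\in(0,1]$, and use $\beta=1-\rho$ and $\gamma=g/\|F\|^2$. The following are equivalent.*

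*(a) Condition (1.2) holds.*

*(b) For all data satisfying Assumption 3.1, all $x^0$ and all weights satisfying $(\alpha)$, the sequence $\{x^k\}$ converges strongly to $u^*$.*

*(c) For all such data and all $x^0$, the sequence generated with $\alpha_k\equiv0$ converges weakly to a point of $\Omega$.*

*If (a) fails, there are counterexamples to (b) and (c) in spaces of dimension at most two, with $C,Q$ subspaces and $A,B$ symmetric positive semidefinite matrices.*

*Proof.* Put

$$r_A=\frac\lambda{2\eta_A},\quad r_B=\frac\lambda{2\eta_B},\quad b_A=\frac{2-r_A}\rho-1,\quad b_B=\frac{2-r_B}g-1.$$

Then (1.2) reads

$$\rho r_A<1,\qquad gr_B<1,\qquad r_B\le2,\qquad b_A+b_B\ge0.\tag{3.1}$$

Step 1 is a projection step $L_A$ of type $(\rho,r_A)$ with $K=I$. Steps 2 and 3 form a projection step $L_B$ of type $(g,r_B)$, with $K=F/\|F\|$, $D=Q/\|F\|$ and $M\xi=\lambda B(\|F\|\xi)/\|F\|$.

In parts 1–3 we assume (3.1). Fix $p\in\Omega$, translate the spaces by $p$ and $Fp$ so that $p=0$, and put $\varepsilon_k=x^{k+1}-w^k$.

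**1. A Lyapunov sequence.** We claim that there are points $z^k$ and numbers $\omega_k,\Psi_k,V_k\ge0$ such that, for $k\ge1$,

$$\|w^k-z^k\|\lesssim\omega_k\lesssim\|z^k\|\le\|x^k\|,\qquad\|x^k-z^k\|\lesssim\omega_{k-1}+\|\varepsilon_{k-1}\|,\tag{3.2}$$

$$\omega_k^2\lesssim\|z^k\|\sqrt{\Psi_k},\qquad\|z^k\|^2\lesssim V_k,\qquad\big|V_k-\|z^k\|^2\big|\lesssim\|x^k\|\big(\omega_k+\|x^k-z^k\|\big),\tag{3.3}$$

$$V_{k+1}\le V_k-\Psi_k+2\langle\varepsilon_k,w^k\rangle+O\big(\|\varepsilon_k\|\omega_k+\|\varepsilon_k\|^2\big),\tag{3.4}$$

and, along any subsequence,

$$z^k\rightharpoonup z\ \text{ and }\ \omega_k\to0\quad\Longrightarrow\quad z\in\Omega.\tag{3.5}$$

*Case 1: $b_A,b_B\ge0$.* Take $z^k=x^k$, $V_k=\|x^k\|^2$ and $\Psi_k=\|x^k\|^2-\|w^k\|^2$. Let $\omega_k$ be the sum of the residual norms of $L_A$ at $x^k$ and $L_B$ at $u^k$. Each of the two steps satisfies

$$\|d\|^2\lesssim\|z\|\big(\|z\|^2-\|Lz\|^2\big)^{1/2}.$$

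For $b_L>0$, this follows from (2.4). For $b_L=0$, we have $r=2-t\ge1$, and $rt<1$ excludes $r=1$, so it follows from (2.4) and Lemma 2.3(ii). This gives the first estimate of (3.3). The other claims follow directly from the Lipschitz continuity of the residuals and (2.1).

*Case 2: one of $b_A,b_B$ is negative.* Call the corresponding step $L$, with type $(t,r)$, and call the other step $R$. Then $r>2-t\ge1$. Choose

$$h=1/t>r,\qquad b=-b_L=c-a>0,\qquad\theta=a/c\in(0,1).$$

By (3.1), $b_R\ge b$. So $R$ is nonexpansive and

$$\|Rx\|^2\le\|x\|^2-b\|Rx-x\|^2.\tag{3.6}$$

To check (2.6), note that $tm=K(s+tK^*d)-td$. Since $\|K\|\le1$,

$$\|tm\|^2\le\|s+tK^*d\|^2-2t\langle s+tK^*d,K^*d\rangle+t^2\|d\|^2=\|s\|^2+J.$$

Hence

$$\sigma_2=J+b\|s\|^2-b\|tm\|^2\ge(1-b)J.$$

If $L=L_A$, then $J=0$. If $L=L_B$, then $r_B\le2$ gives $b\le1$. Lemma 2.5 therefore applies. Set

$$z^k=\begin{cases}x^k,&L=L_A,\\u^k,&L=L_B,\end{cases}\qquad V_k=\|x^k\|^2-b\|x^k-z^k\|^2+U(z^k),$$

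and let $\omega_k=\omega(z^k)$ and $\Psi_k=\Psi(z^k)$. By (3.6), $V_k\ge\|z^k\|^2+U(z^k)$.

If $L=L_A$, then $w^k=(z^k)^+$, and (3.6) gives $\|w^k\|^2\le\|Lz^k\|^2-b\|s(z^k)\|^2$. If $L=L_B$, then $w^k=Lz^k$ and $z^{k+1}=R(w^k+\varepsilon_k)$, so

$$\|z^{k+1}-(z^k)^+\|\le\|\varepsilon_k\|,\qquad\|z^{k+1}-x^{k+1}-s(z^k)\|\le2\|\varepsilon_k\|.$$

In both situations (3.2) holds, (2.7) gives (3.3), and (2.8) gives (3.4).

Finally, suppose that $z^k\rightharpoonup z$ and $\omega_k\to0$. Then the residual of $L$ at $z^k$ tends to $0$, and so does $Rz^k-z^k$. Since $b_R>0$, (2.4) shows that the residual of $R$ also tends to $0$. Now (2.1) gives (3.5).

**2. (a) implies (c).** Here $\varepsilon_k=0$, so $V_k$ converges and $\Psi_k\to0$. By (3.2) and (3.3), the iterates are bounded, $\omega_k\to0$, $x^k-z^k\to0$ and $V_k-\|x^k\|^2\to0$. Thus, in the original coordinates, $\|x^k-p\|$ converges for every $p\in\Omega$. Apply (3.5) and Lemma 2.2.

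**3. (a) implies (b).** Take $p=u^*$. After the translation, $\langle T0,z\rangle\le0$ for all $z\in\Omega$. Put

$$\nu=2(1-\tau),\qquad\Gamma_k=1+\max_{j\le k}\|x^j\|,\qquad\chi_k=\omega_{k-1}+\omega_k+(\alpha_{k-1}+\alpha_k)\Gamma_k.$$

Since $\varepsilon_k=\alpha_k(Tx^k-w^k)$, we have $\|\varepsilon_k\|\lesssim\alpha_k\Gamma_k$. By (3.2), both $x^k$ and $w^k$ lie within $O(\chi_k)$ of $z^k$. Also,

$$2\langle Tz-z,z\rangle\le-\nu\|z\|^2+2\langle T0,z\rangle.$$

Therefore (3.3) and (3.4) give

$$V_{k+1}\le(1-\nu\alpha_k)V_k-\Psi_k+2\alpha_k\langle T0,z^k\rangle+O(\alpha_k\Gamma_k\chi_k).$$

For $j\in\{k-1,k\}$, (3.3) gives $\omega_j\lesssim\Gamma_k^{1/2}\Psi_j^{1/4}$. By Young's inequality, the term $O(\alpha_k\Gamma_k\omega_j)$ is at most $\Psi_j/8+O(\alpha_k^{4/3}\Gamma_k^2)$. Put $W_k=V_k+\Psi_{k-1}/2$. As soon as $\nu\alpha_k\le1/2$, we obtain

$$W_{k+1}\le(1-\nu\alpha_k)W_k+\alpha_kc_k,\qquad c_k=2\langle T0,z^k\rangle+\delta_k\Gamma_k^2-\frac{\Psi_k}{4\alpha_k},\tag{3.7}$$

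where $\delta_k=O(\alpha_k^{1/3}+\alpha_{k-1})\to0$.

We first prove boundedness. Given $\delta>0$, choose $k_0\ge1$ such that $\nu\alpha_k\le1/2$ and $\delta_k\le\delta$ for $k\ge k_0$. Since $\Gamma_k$ is nondecreasing, induction gives

$$W_k\le\max\big\{W_{k_0},\ (2\|T0\|\Gamma_k+\delta\Gamma_k^2)/\nu\big\},\qquad k\ge k_0.$$

If $\Gamma_k\to\infty$, it follows that $W_k=o(\Gamma_k^2)$. Then $\|x^{k+1}\|\lesssim\|z^k\|+\alpha_k\Gamma_k=o(\Gamma_k)$. This makes $\Gamma_k$ eventually constant, a contradiction.

Next, $\limsup c_k\le0$. Otherwise $c_k\ge\delta>0$ along a subsequence, on which we may assume $z^k\rightharpoonup z$. On this subsequence $\Psi_k=O(\alpha_k)$, so $\omega_k\to0$ and $z\in\Omega$. Hence $\delta\le2\langle T0,z\rangle\le0$, which is impossible.

Lemma 2.1 now gives $W_k\to0$. Thus $z^k\to0$, and then $x^{k+1}\to0$.

**4. Necessity.** In each example below, $\|F\|=1$, $0\in\Omega$ and $L_BL_A$ is linear. An eigenvalue $\zeta$ with $|\zeta|>1$ contradicts (c). It also contradicts (b): starting at a unit eigenvector with $T=0$ and $\alpha_k=1/(k+2)$ gives $\|x^k\|=|\zeta|^k/(k+1)$.

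*Suppose $\rho r_A\ge1$.* Take $\mathcal H_1=\mathcal H_2=C=Q=\mathbb R$, $F=I$, $A=I/\eta_A$ and $B=0$. Then $\Omega=\{0\}$ and $L_BL_A=(1-2\rho r_A)I$. Only the case $L_BL_A=-I$ needs a further argument, and there (c) clearly fails.

For (b), we use alternating weights, in the spirit of Suzuki [13]. Let $T\equiv1$ and $x^0=1$, with $\alpha_k=(k+2)^{-1}$ for odd $k$ and $\alpha_k=(k+2)^{-2}$ for even $k$. The numbers $q_k=1-(-1)^kx^k$ satisfy

$$q_0=0,\qquad q_{k+1}=(1-\alpha_k)q_k+\big(1+(-1)^k\big)\alpha_k.$$

So $0\le q_k\le\pi^2/12<1$, and $x^k\not\to0$. If $gr_B\ge1$, use $A=0$ and $B=I/\eta_B$ instead.

For the other two conditions, identify $\mathbb R^2$ with $\mathbb C$. Given a unit vector $\xi$ and a small angle $\varphi\neq0$, let $N$ be the reflection exchanging $\xi$ and $e^{i\varphi}\xi$. Put $M=r(I-N)$ and $D=\mathbb Re^{i\varphi}\xi$. Then $M$ is $2r$ times an orthogonal projection, hence $\frac1{2r}$-ism. The residual at $\xi$ is $\psi\xi$, where

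$$\psi=\big(r+(1-r)\cos\varphi\big)e^{i\varphi}-1=i\varphi+\tfrac{r-2}2\varphi^2+O(|\varphi|^3).\tag{3.8}$$

*Suppose $r_B>2$.* Take $\mathcal H_1=C=\mathbb R$ and $A=0$, and let $F$ be the inclusion $\mathbb R\to\mathbb C$. Use the construction with $r=r_B$ and $\xi=1$ for $(\lambda B,Q)$. Then $L_BL_A$ multiplies by $1+g\operatorname{Re}\psi>1$.

*Suppose $b_A+b_B<0$.* Take $F=I$ on $\mathbb C$. The constructed step of type $(t,r)$ sends $\xi$ to $(1+t\psi)\xi$. It turns $\xi$ through an angle $\vartheta=t\varphi+O(\varphi^2)$, which can take any small nonzero value, and

$$|1+t\psi|^2=1-b_L\vartheta^2+O(|\vartheta|^3).\tag{3.9}$$

Let $L_A$ turn $1$ through $\vartheta$, and let $L_B$ turn $e^{i\vartheta}$ through $-\vartheta$. Then $1$ is an eigenvector of $L_BL_A$. For small $\vartheta$, its eigenvalue satisfies

$$\zeta^2=1-(b_A+b_B)\vartheta^2+O(|\vartheta|^3)>1.\qquad∎$$

The counterexample for $\lambda>4\eta_B$ used an operator $F$ that is not surjective. For surjective $F$, this barrier can be passed.

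**Theorem 3.2.** *Let $r=\lambda/(2\eta_B)>2$ and $0<g_0\le g<1/r$. Consider the problems satisfying Assumption 3.1 with $A=0$, $C=\mathcal H_1$, $\gamma\|F\|^2=g$ and $\gamma FF^*\ge g_0I$. Put*

$$\Phi=g\sqrt{1-rg_0}+g_0\sqrt{1-rg}-(r-1)(g-g_0).$$

*If $\Phi>0$, the convergence conclusions in Theorem 3.1(b) and (c) hold for all these problems. If $\Phi<0$, both fail for a linear problem of this kind in $\mathbb R^4$.*

*Proof.* Put $G=\gamma FF^*$, $\kappa_0=\sqrt{1-rg_0}/g_0$ and $\kappa_1=\sqrt{1-rg}/g$. Then $\Phi$ has the sign of

$$\kappa_0+\kappa_1-(r-1)(1/g_0-1/g).$$

**1. Let $\Phi>0$.** In Lemma 2.5, take $L=L_B$, $R=L_A=I$ and $b=1$. Then $s=0$ and $m=(hG-I)d$. Hence $\sigma_2=\frac gr\langle H(G)d,d\rangle$, where

$$H(\mu)=1-r\mu-(r-1)^2\big(\theta+(1-\theta)(1-h\mu)^2\big).$$

Since $\Phi>0$, there is $h\in[1/g,1/g_0]$ with

$$(r-1)|h-1/g_0|<\kappa_0,\qquad(r-1)|h-1/g|<\kappa_1.$$

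In particular $h>r$. For small $\theta>0$, the concave function $H$ is positive at $g_0$ and $g$, hence on the spectrum of $G$. This proves (2.6).

Take $z^k=x^k$ and $V_k=\|x^k\|^2+U(x^k)$. Lemma 2.5 and (2.1) give (3.2)–(3.5), so parts 2 and 3 of the previous proof apply unchanged.

**2. Let $\Phi<0$.** Work in $\mathbb C^2$, with Hermitian product $(\cdot,\cdot)$ and real inner product $\operatorname{Re}(\cdot,\cdot)$. Take

$$G=\operatorname{diag}(g_0,g),\quad F=(G/\gamma)^{1/2},\quad q=\frac{\kappa_1}{\kappa_0+\kappa_1},\quad\xi=\big(\sqrt q,\sqrt{1-q}\big).$$

Put $h_j=(G^{-j}\xi,\xi)$ and $y=\xi+(\zeta-1)G^{-1}\xi$. For $|\zeta|=1$ and $\epsilon=|\zeta-1|^2$, we have $\|y\|^2=1+\epsilon(h_2-h_1)$ and $(\xi,y)=1+(\bar\zeta-1)h_1$. Therefore

$$|(y+(r-1)\xi,y)|^2-r^2\|y\|^2=\epsilon\big[h_2-rh_1-(r-1)^2(h_2-h_1^2)\big]+O(\epsilon^2).$$

The bracket equals

$$q(1-q)\big[(\kappa_0+\kappa_1)^2-(r-1)^2(1/g_0-1/g)^2\big]<0.$$

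So the left side is negative for small $\epsilon>0$. By continuity, it is also negative for some $\zeta$ with $|\zeta|>1$.

For this $\zeta$, set $Q=\mathbb Cy$ and $v=r^{-1}P_Q(y+(r-1)\xi)$. Then $\|v\|<1$, so $Nx=(x,\xi)v$ is nonexpansive and $B=\frac r\lambda(I-N)$ is $\eta_B$-ism. Moreover,

$$P_Q(\xi-\lambda B\xi)=P_Q\big((1-r)\xi+rv\big)=y.$$

Thus $FL_BF^{-1}\xi=\xi+G(y-\xi)=\zeta\xi$. The complex-linear map $L_B$ has the eigenvalue $\zeta$, and both conclusions fail as before. ∎

If $g/g_0=\kappa^2>1$ is fixed and $\gamma\to0$, then $\Phi/g\to2-r(1-\kappa^{-2})$. So, in the setting of Theorem 3.2, the limiting threshold for condition number $\kappa$ is

$$\lambda=\frac{4\eta_B}{1-\kappa^{-2}}.$$

## 4 EXAMPLES

**Example 4.1.** Suppose that (1.2) holds and $\lambda$ is strictly larger than the right side of (1.1). Then one step has $b_L<0$. Construct this step as in (3.8), take $F=I$, and let the other step be the identity. By (3.9), $L_BL_A$ moves a point farther from the solution $0$. It is therefore not even quasi-nonexpansive, although the algorithm converges.

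Now let $M$ be multiplication by $r(1-e^{i\varphi})$ on $\mathbb C$, which is again $\frac1{2r}$-ism. By (3.8),

$$\frac{1-r+re^{i\varphi}}{1+\psi}=1+i\mu\quad\text{for some }\mu\in\mathbb R.$$

Replace $P_D$ by the resolvent of the maximally monotone map $x\mapsto i\mu x$. The step becomes multiplication by $1+t\psi$, and the iteration diverges by (3.9). Hence, for split monotone inclusions, the bound in (1.1) cannot be exceeded.

**Example 4.2.** The test problem in [2] has $\eta_A=1/9$, $\eta_B=1/7$ and $\|F\|^2=54$. Table 4.1 evaluates the three bounds for these constants, rounded to three decimals.

| $\gamma$ | $\beta$ | Bound in [2] | Bound (1.1) | Exact bound (1.2) | Exact endpoint admissible |
|---|---|---|---|---|---|
| 0.010 | 0.25 | 0.222 | 0.278 | 0.296 | no |
| 0.010 | 0.50 | 0.222 | 0.333 | 0.368 | yes |
| 0.002 | 0.50 | 0.222 | 0.333 | 0.444 | no |
| 0.002 | 0.70 | 0.222 | 0.378 | 0.489 | yes |

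Table 4.1: Upper bounds on $\lambda$ valid for all problems with these constants.

The gain is much larger when the operators have different scales. For $\eta_A=1$, $\eta_B=50$, $\rho=10^{-2}$ and $g=2\cdot10^{-4}$, condition (1.1) requires $\lambda<3.98$. Yet $\lambda=100$ satisfies (3.1), with $\rho r_A=1/2$, $r_B=1$, $b_A=-4801$ and $b_B=4999$.

## 5 CONCLUSION

For constant $\beta\in[0,1)$ and $0<\gamma\|F\|^2\le1$, condition (1.2) is necessary and sufficient for Algorithm 3.1 to converge on every problem satisfying Assumption 3.1. The two steps need not be averaged separately: within the other three bounds of (3.1), only the sum $b_A+b_B$ must be nonnegative. We have not determined the exact range for the variable parameters $\beta_k$ allowed in [2] or for over-relaxation. The case $\Phi=0$ of Theorem 3.2 also remains open.
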